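\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{defn}{Definition}
\newcommand{\R}{\mathbb R}

\begin{document}

\begin{frontmatter}

\title{The Vapnik-Chervonenkis dimension of $\ell^p\to\ell^q$ matrix balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A ball in a space of $n\times n$ matrices has only $n^2+1$ parameters. We prove
that the balls of the $\ell^p\to\ell^q$ operator norm nevertheless have
Vapnik-Chervonenkis (VC) dimension at least $\lfloor n/5\rfloor^3$ whenever
$p>1$, $q<\infty$, and $(p,q)$ is neither $(2,2)$ nor $(\infty,1)$. The order
$n^3$ is exact when the exponents are rational or infinite. For the usual matrix
$p$-norm the order is $n^2\log n$ if $p\in\{1,2,\infty\}$, and $n^3$ for every
other rational $p$. The same method gives the order $n^{k+1}$ for the spectral
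norm of tensors of fixed order $k\geqslant3$, and shows that for every $p\neq2$
the $\ell^p$ ball in $\R^d$ has a projection whose translates shatter
$\lfloor d/9\rfloor^2$ points.
\end{abstract}

\begin{keyword}
Vapnik-Chervonenkis dimension \sep operator norms \sep discrete geometry
\end{keyword}

\end{frontmatter}

\section{Introduction}
The Vapnik-Chervonenkis (VC) dimension \cite{vc} of the balls of a norm governs
how many samples are needed to learn a ball, or to estimate the probabilities of
all balls at once. For the Euclidean norm on $\R^d$ it is $d+1$ \cite{dudley},
and Pestov \cite{pestov} suggested that the same might hold for every norm.
Despres \cite{despres} found the value $\lfloor(3d+1)/2\rfloor$ for cubes (see
also \cite{gk}), and asked how the VC dimension of $\ell^p$ balls depends on
$p$. For $p=1$, Bhusal et al.\ \cite{bhusal} place it between
$5\lfloor d/3\rfloor$ and $O(d\log d)$. Far larger values occur for bodies built
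for the purpose. The VC dimension can be infinite in $\R^3$ \cite{nt,bhusal},
and Kalmanovich and Kontorovich \cite{kk} construct polytopes with $O(d)$
vertices whose translates shatter on the order of $d^2$ points. It is natural to
ask whether classical norms, at least, always have VC dimension close to their
linear dimension.

We show that they do not. For $1\leqslant p,q\leqslant\infty$, let $V_n(p,q)$ be
the VC dimension of the balls of the norm
\[
\|A\|_{p\to q}=\max\{\|Ax\|_q:\|x\|_p\leqslant1\}
\]
on real $n\times n$ matrices. For $(p,q)=(1,\infty)$ these balls are cubes, so
$V_n(1,\infty)=\lfloor(3n^2+1)/2\rfloor$. Our main result is that
\[
V_n(p,q)\geqslant\lfloor n/5\rfloor^3
\quad\text{if } p>1,\ q<\infty,\text{ and }(p,q)\neq(2,2),(\infty,1),
\]
and that $n^3$ is the correct order in this range when $p$ and $q$ are rational
or infinite. Thus the VC dimension grows as the $3/2$ power of the linear
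dimension. At the two excluded pairs the order is $n^2\log n$, as it is at
$(1,r)$ and $(r',\infty)$ when $r$ is a positive integer with conjugate exponent
$r'$. In particular, for each fixed $p$,
\[
V_n(p,p)=
\begin{cases}
\Theta(n^2\log n)&\text{if }p=1,2,\infty,\\
\Theta(n^3)&\text{for every other rational }p.
\end{cases}
\]
The second line lists exactly the exponents for which Hendrickx and Olshevsky
\cite{ho} proved the norm NP-hard to approximate. Hardness is not the
explanation, however, since the $\infty\to1$ norm is also NP-hard to compute
\cite{rohn}.

The construction has two further applications. For fixed $k\geqslant3$, the
balls of the spectral norm on $(\R^n)^{\otimes k}$ have VC dimension
$\Theta(n^{k+1})$. For every $p\neq2$, some quotient of $(\R^d,\|\cdot\|_p)$ has
VC dimension at least $\lfloor d/9\rfloor^2$, which is the largest possible
order when $p$ is rational or infinite. So projections of the cube can have
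quadratic VC dimension, although its sections obey Despres's linear bound. We do
not obtain matching upper bounds for irrational exponents. Nor do we determine
the order of $V_n(1,r)=V_n(r',\infty)$ for non-integer $r$, where the balls are
products of ordinary $\ell^r$ balls.

Following \cite{despres}, a set $C$ \emph{carves out} the subset $S\cap C$ from
a finite set $S$, and a family \emph{shatters} $S$ if its members carve out all
the subsets of $S$.

\begin{defn}
The VC dimension of a normed space is the supremum of the sizes of the finite
sets shattered by its closed balls.
\end{defn}

We first obtain the upper bounds by counting regions cut out by polynomials, and
then prove the cubic lower bound, its two variants, and the lower bounds in the
exceptional cases. From now on $\infty$ counts as a rational exponent, and
implied constants may depend on $p,q,r,k$. We write $[P]$ for $1$ or $0$
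according as $P$ is true or false. The VC dimension of a subspace is at most
that of the whole space, so we may work with smaller matrices and pad them with
zeros. Transposition gives $V_n(p,q)=V_n(q',p')$.

\section{Establishing the upper bounds}
The first lemma is a form of the argument of Goldberg and Jerrum \cite{gj}. It
uses Warren's theorem \cite{warren} that the complement of the zero set of a
polynomial of degree $D\geqslant1$ on $\R^l$ has at most $6(2D)^l$ components.

\begin{lem}
\label{degree}
Let $\|\cdot\|$ be a norm on $\R^d$. Suppose that for each closed orthant $O$
there is a nonzero polynomial $P_O$ of degree at most $\Delta$ with
$P_O(x,\|x\|)=0$ for all $x\in O$. Then the VC dimension is
$O(d\log(2d\Delta))$.
\end{lem}

\begin{proof}
Let $X_1,\dotsc,X_N$ be shattered. By enlarging radii slightly, we see that each
subset is carved out by an open set of pairs $(C,\rho)$ of centre and radius.
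The hyperplanes on which a coordinate of $C$ equals that of some $X_i$ divide
$\R^{d+1}$ into at most $(N+1)^d$ regions. Within one region each $X_i-C$ stays
in an orthant $O_i$. Multiply $\prod_iP_{O_i}(X_i-C,\rho)$ by the equations of
the at most $2d$ walls of the region. On each component of the region on which
this product is nonzero, every $\|X_i-C\|-\rho$ has constant sign. Hence
$2^N\leqslant6(N+1)^d(2N\Delta+4d)^{d+1}$, which gives the bound.
\end{proof}

\begin{lem}
\label{critical}
Let $Z\subseteq\mathbb C^l$ be a product of affine spaces and hypersurfaces
$\{\sum_i\xi_i^e=1\}$ with $1\leqslant e\leqslant D$, and let $f(A,\xi)$ be a
polynomial of degree at most $D$ on $\mathbb C^d\times\mathbb C^l$. Some nonzero
real polynomial of degree at most $D^{2l+1}$ vanishes at every real $(A,\rho)$
for which $\rho$ is a critical value of $f(A,\cdot)$ on $Z$.
\end{lem}

\begin{proof}
The equations of $Z$, the Lagrange multiplier equations, and $\rho=f(A,\xi)$ are
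at most $2l+1$ equations of degree at most $D$. By B\'ezout's inequality they
define a variety of degree at most $D^{2l+1}$, where the degrees of all
components are added. The closure of its projection to the coordinates
$(A,\rho)$ has no larger degree, and so is defined by polynomials of degree at
most $D^{2l+1}$ (see \cite{heintz} for these three facts). Since $Z$ is smooth,
each $f(A,\cdot)$ has finitely many critical values. The closure therefore has
dimension at most $d$, and one of its defining polynomials is nonzero. Take the
real or imaginary part of that polynomial.
\end{proof}

\begin{thm}
\label{upper}
For rational $p$ and $q$ we have $V_n(p,q)=O(n^3)$, and every quotient of
$(\R^d,\|\cdot\|_p)$ has VC dimension $O(d^2)$. The spectral norm on
$(\R^n)^{\otimes k}$ has VC dimension $O(n^{k+1})$.
\end{thm}

\begin{proof}
If $p=a/b$, the unit sphere of $\ell^p$ consists of the points
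$x_i=\sigma_i\xi_i^{2b}$ with $\sigma_i=\pm1$ and $\sum_i\xi_i^{2a}=1$. If
$p=\infty$, we use only the extreme points $x=\sigma$. Describe the unit vectors
$y$ of $\ell^{q'}$ in the same way. For one of the $4^n$ choices of signs,
$\|A\|_{p\to q}=\max y^TAx$ is a critical value of the kind in Lemma
\ref{critical}, with $l\leqslant2n$ and $D$ depending only on $p$ and $q$.
Multiplying the resulting polynomials, we may apply Lemma \ref{degree} with
$\Delta=4^nD^{4n+1}$.

The spectral norm of a tensor is the maximum of the associated $k$-linear form
on a product of $k$ Euclidean spheres, so again $\Delta=2^{O(n)}$.

Consider the quotient by the range of a matrix $W$ with fewer than $d$ columns.
For $1<p<\infty$, let $s$ minimize $\|z+Ws\|_p$, and let $y$ be a unit vector of
$\ell^{p'}$ that annihilates the range of $W$ and norms $z+Ws$. Then $(y,s)$
gives a critical point of $\langle y,z+Ws\rangle$, whose value is the quotient
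norm of $z$. Thus $\Delta=2^{O(d)}$. For $p=1,\infty$ the unit ball of the
quotient has at most $3^d$ facets, and we may take $\Delta=3^d$.
\end{proof}

\begin{thm}
If $(p,q)$ is $(2,2)$, $(\infty,1)$, $(1,r)$, or $(r',\infty)$, where $r$ is a
positive integer, then $V_n(p,q)=O(n^2\log n)$.
\end{thm}

\begin{proof}
For $(2,2)$, apply Lemma \ref{degree} to $\det(\rho^2I-A^TA)$. The $1\to r$ norm
is the largest $\ell^r$ norm of a column, so there we use
$\prod_b(\rho^r-\sum_a|A_{ab}|^r)$, which is a polynomial on each orthant.
Transposition gives $(r',\infty)$.

For $(\infty,1)$ we borrow the lattice point count used in \cite{ew} for
inference functions. The norm of $A$ is the maximum of $\langle G,A\rangle$ over
sign matrices $G$ of rank one. Let $X_1,\dotsc,X_N$ be shattered, put $d=n^2$,
and for each centre $C$ choose a maximizer $G_i(C)$ for $X_i-C$. The sum
$\sum_iG_i(C)$ takes at most $(N+1)^d$ values. If $C$ and $C'$ give the same
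sum, then
\[
\sum_i\langle G_i(C)-G_i(C'),X_i-C\rangle
=\sum_i\langle G_i(C)-G_i(C'),X_i-C'\rangle .
\]
The terms on the left are nonnegative and those on the right are nonpositive, so
all vanish, and $G_i(C)$ is also a maximizer for $X_i-C'$. For centres with a
given sum, the quantities $\|X_i-C\|-\rho$ therefore agree with $N$ fixed affine
functions of $(C,\rho)$. These have at most $(N+1)^{d+1}$ patterns of nonzero
signs. Hence $2^N\leqslant(N+1)^{2d+1}$.
\end{proof}

\section{Establishing the cubic lower bound}
Our plan is to store $m$ signs in each of $m^2$ parameters of the centre. Each
point to be shattered will select one parameter and recover one of its signs by
iterating
\[
T(t)=2t^2-1 .
\]
Since $T$ maps both $(-1,0)$ and $(0,1)$ onto $(-1,1)$, for each
$\sigma\in\{\pm1\}^m$ there is a $t_\sigma\in(-1,1)$ whose iterates
$T^j(t_\sigma)$, $1\leqslant j\leqslant m$, are nonzero and have the signs
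$\sigma_j$. Selecting a parameter and then extracting its digits is the method
of Koiran and Sontag \cite{ks} for neural networks, and \cite{kk} has a
polyhedral counterpart. Here the norm is prescribed, so the iteration will be
carried out by the vector at which a matrix attains its norm.

We read off signs using the following standard observation. If a norm is the
maximum of a compact family of linear functionals, its one-sided derivative at
$A$ in a direction $E$ is the largest value at $E$ of a functional that attains
the maximum at $A$. Suppose that $X$ is on the boundary of finitely many balls,
and that for each of their centres $C$ the derivative at $X-C$ in the direction
$E$ is nonzero. Then for small $\eta>0$ the point $X+\eta E$ lies in exactly
those balls for which the derivative is negative.

Assume for now that $1<p,q<\infty$ and $q\neq2$. We use $4m\times4m$ matrices,
and write their rows as linear forms in a vector $x$ with coordinates
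$x_b^+,x_b^-$, $1\leqslant b\leqslant2m$. The first $m$ rows and the first $m$
pairs of coordinates are called \emph{memory} rows and pairs. The others are
\emph{work} rows and pairs, and the work rows are grouped into $m$ triples. For
$u,t\in[-1,1]^{m\times m}$, let $M(u,t)$ have zero work rows and $a$th memory
row
\[
\sum_{b=1}^m\bigl(u_{ab}(x_b^++x_b^-)+t_{ab}(x_b^+-x_b^-)\bigr).
\]

Fix an \emph{address} $(a,b)$ with $1\leqslant a,b\leqslant m$. Let $x^0$ be the
indicator vector of memory pair $b$ together with all the work pairs, and let
$\mu(x)$ be the mean of these $2m+2$ coordinates. Put $s_0=x_b^+-x_b^-$ and
$s_j=x_{m+j}^+-x_{m+j}^-$ for $1\leqslant j\leqslant m$. Let $h_j$ have entries
$1/2,-1/2$ on the pair defining $s_j$ and zeros elsewhere, so that $\mu(h_j)=0$
and $s_i(h_j)=[i=j]$.

Let $B$ be the matrix whose $a$th memory row and work rows all equal $\mu$, and
whose other rows are zero. By H\"older's inequality its norm is
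$\rho=(3m+1)^{1/q}(2m+2)^{-1/p}$, attained only on multiples of $x^0$. By
compactness, if $A$ is near $B$ then every maximizer of $\|Ax\|_q/\|x\|_p$ can
be scaled to have $\mu(x)=1$. We call the scaled maximizers \emph{optimal}. They
tend to $x^0$ as $A\to B$, and a limit of optimal vectors is optimal for the
limiting matrix.

Write $\varphi(y)=|y|^{q-1}\operatorname{sgn}y$ and
$\psi(y)=|y|^{p-1}\operatorname{sgn}y$, applied to vectors coordinatewise.
Differentiating at an optimal $x$ gives
$\langle\varphi(Ax),Ah_j\rangle=\lambda\langle\psi(x),h_j\rangle$, where
$\lambda=\|Ax\|_q^q/\|x\|_p^p$. By the mean value theorem,
$\langle\psi(x),h_j\rangle=\psi'(\xi)s_j(x)/2$ for some $\xi$ near $1$. Thus
there is a constant $\gamma\neq0$ such that
\begin{equation}
\label{stationary}
s_j(x)=\gamma_j\langle\varphi(Ax),Ah_j\rangle,
\qquad\gamma_j\to\gamma\text{ uniformly as }A\to B.
\end{equation}

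The next definition records what we carry through the recursion. The number
$\tau>0$ is always small enough for the preceding remarks to apply to all
matrices within $\tau$ of $B$.

\begin{defn}
\label{reader}
Let $0\leqslant j\leqslant m$. Let $X$ agree with $B$ except in the first $j$
triples, whose rows are linear combinations of $\mu,s_0,\dotsc,s_j$. Call $X$ a
\emph{$j$-reader with error $\tau$} if there are $\varepsilon>0$ and nonzero
$\alpha_0,\dotsc,\alpha_j$ such that, for all $u,t\in[-1,1]^{m\times m}$, the
matrix $A=X+\varepsilon M(u,t)$ satisfies the following.
\begin{enumerate}
\item[(i)] $\|A-B\|<\tau$.
\item[(ii)] $\|A\|>\rho$ if $u_{ab}=1$, and $\|A\|<\rho$ if $u_{ab}=-1$.
\item[(iii)] $|s_i(x)/\alpha_i-T^i(t_{ab})|<\tau$ for $0\leqslant i\leqslant j$
and every optimal $x$.
\end{enumerate}
\end{defn}

\begin{lem}
\label{base}
The matrix $B$ is a $0$-reader with arbitrarily small error.
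\end{lem}

\begin{proof}
Let $A=B+\varepsilon M(u,t)$ and let $\varepsilon\to0$. All estimates are
uniform in $u$ and $t$, and (i) is clear. The only supporting functional of the
norm at $B$ is a positive multiple of $E\mapsto\langle Bx^0,Ex^0\rangle$. The
norm is therefore differentiable at $B$, and
$\|A\|=\rho+\kappa\varepsilon u_{ab}+o(\varepsilon)$ with $\kappa>0$. This gives
(ii).

The vector $Ah_0$ has entry $\varepsilon t_{a'b}$ in memory row $a'$ and is zero
in the work rows. The entry of $\varphi(Ax)$ in memory row $a'$ tends to
$[a'=a]$. So \eqref{stationary} gives $s_0(x)=\gamma\varepsilon(t_{ab}+o(1))$,
which is (iii) with $\alpha_0=\gamma\varepsilon$.
\end{proof}

\begin{lem}
\label{step}
Let $1\leqslant j\leqslant m$. If there are $(j-1)$-readers with arbitrarily
small error, then there are $j$-readers with arbitrarily small error.
\end{lem}

\begin{proof}
Given $\tau$, take a $(j-1)$-reader with error $\tau'<\tau$, and keep its
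$\varepsilon$ and $\alpha_0,\dotsc,\alpha_{j-1}$. Put $\alpha=\alpha_{j-1}$ and
$\theta=(q-2)\alpha^2/4$. For $w>0$, replace the rows of the $j$th triple, which
all equal $\mu$, by
\[
\mu+ws_{j-1}+w^3s_j,\qquad
\mu-ws_{j-1}+w^3s_j,\qquad
(1+\theta w^2)\mu-2w^3s_j .
\]
For small $w$, conditions (i), (ii), and (iii) for $i<j$ still hold with error
$\tau'$. Otherwise we could take counterexamples $(u,t,x)$ with $w\to0$, and the
limit of a subsequence would violate one of the strict inequalities for the old
reader.

Now $Ah_j$ equals $w^3(1,1,-2)$ on the $j$th triple and vanishes elsewhere. Let
$x$ be optimal and put $s=s_{j-1}(x)$. Since $x$ is bounded, $\mu(x)=1$, and
$M(u,t)$ has zero work rows, \eqref{stationary} and Taylor's theorem give
\begin{align*}
s_j(x)&=\gamma_jw^3\bigl(\varphi(1+ws)+\varphi(1-ws)
        -2\varphi(1+\theta w^2)+O(w^3)\bigr)\\
      &=\gamma_j(q-1)(q-2)w^5\bigl(s^2-\alpha^2/2+O(w)\bigr).
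\end{align*}
Set $\alpha_j=\gamma(q-1)(q-2)\alpha^2w^5/2$, which is nonzero because
$q\neq1,2$. Then
\[
s_j(x)/\alpha_j=(\gamma_j/\gamma)\,T(s/\alpha)+O(w),
\]
where the implied constant may depend on $\alpha$ but not on $u,t,x$. Here
$s/\alpha$ is within $\tau'$ of $T^{j-1}(t_{ab})\in[-1,1]$, and by (i) the ratio
$\gamma_j/\gamma$ tends to $1$ as $\tau'\to0$. We may therefore first choose
$\tau'$ so that the main term is within $\tau/2$ of $T^j(t_{ab})$, and then
choose $w$ so that the remainder is less than $\tau/2$.
\end{proof}

\begin{lem}
\label{finish}
If there are $m$-readers with arbitrarily small error, then balls of radius
$\rho$ shatter $m^3$ points.
\end{lem}

\begin{proof}
Take $\tau$ smaller than all the numbers $|T^j(t_\sigma)|$, $1\leqslant
j\leqslant m$, and so small that (i) forces $(Ax)_a>0$ for optimal $x$.
Permuting the memory rows and pairs of one $m$-reader gives a reader $X_{ab}$
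for every address, all with the same $\varepsilon$.

Given sign vectors $\sigma_{ab}\in\{\pm1\}^m$, put $t_{ab}=t_{\sigma_{ab}}$. The
$m^2$ continuous functions
\[
u\longmapsto\|X_{ab}+\varepsilon M(u,t)\|-\rho
\]
are, by (ii), negative on the face $u_{ab}=-1$ and positive on the face
$u_{ab}=1$ of the cube. By the Poincar\'e-Miranda theorem they have a common
zero $u$. The ball of radius $\rho$ about $-\varepsilon M(u,t)$ then has every
$X_{ab}$ on its boundary.

Let $E_{abj}$ have $a$th memory row $s_j/\alpha_j$ and all other rows zero. The
functionals attaining the norm of $A=X_{ab}+\varepsilon M(u,t)$ are positive
multiples of $E\mapsto\langle\varphi(Ax),Ex\rangle$ with $x$ optimal. By (iii),
the value of each at $E_{abj}$ has the sign $(\sigma_{ab})_j$. So for small
$\eta$ the ball contains $X_{ab}+\eta E_{abj}$ exactly when
$(\sigma_{ab})_j=-1$. One $\eta$ serves for all of the finitely many choices of
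signs.
\end{proof}

When $p=\infty$ the norm is attained at a sign vector, and the digits can be
extracted in a single step.

\begin{lem}
\label{infinity}
If $1<q<\infty$, then $V_{5m}(\infty,q)\geqslant m^3$.
\end{lem}

\begin{proof}
Our matrices act on sign vectors $(z_0,\dotsc,z_m,\omega_1,\dotsc,\omega_m)$,
and we may assume $z_0=1$. For $1\leqslant b\leqslant m$ put
\[
\mu_b=\frac1{m+1}\Bigl(z_0+z_b-\sum_{b'\neq0,b}z_{b'}\Bigr).
\]
Then $\mu_b=1$ if $(z_0+z_{b'})/2=[b'=b]$ for all $b'\geqslant1$, and
$|\mu_b|<1$ otherwise. Let $S(\omega)=\sum_i2^{-i}\omega_i$. The quadratic form
$|\omega|^2-2S^2$ is positive definite, so it equals $\sum_{i=1}^mL_i^2$ for
some linear forms $L_i$.

For small $\delta>0$, define $X_{abj}$ and $M$ by the following $5m$ rows, where
$i$, $a'$, and the summation index $b'$ run from $1$ to $m$:
\[
\begin{array}{c|c}
X_{abj}&M\\ \hline
\mu_b\pm\delta L_i&0\\[2pt]
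\mu_b\pm\delta[a'=a]S&\pm\delta\sum_{b'}t_{a'b'}(z_0+z_{b'})/2\\[2pt]
{[a'=a]}\bigl(\mu_b+(q-1)\delta^24^{-m}\omega_j\bigr)&
(q-1)\delta^2\sum_{b'}u_{a'b'}(z_0+z_{b'})/2 .
\end{array}
\]
Given $\sigma_{ab}\in\{\pm1\}^m$, take $t_{ab}=S(\sigma_{ab})$ and
$u_{ab}=-m-t_{ab}^2-\sum_{a'}t_{a'b}^2$. For small $\delta$ the norm of
$X_{abj}+M$ is attained where $\mu_b=1$. The rows of the third kind with
$a'\neq a$ contribute $O(\delta^{2q})=o(\delta^2)$ to its $q$th power, and
expanding the other rows gives
\[
\|X_{abj}+M\|^q=4m+1+q(q-1)\delta^2
\max_\omega\bigl(4^{-m}\omega_j-(S(\omega)-t_{ab})^2\bigr)+o(\delta^2).
\]
The values of $S$ at distinct sign vectors differ by at least $2^{1-m}$, so the
maximum is $4^{-m}(\sigma_{ab})_j$. Hence the ball of radius $(4m+1)^{1/q}$
about $-M$ contains $X_{abj}$ exactly when $(\sigma_{ab})_j=-1$.
\end{proof}

Lemmas \ref{base}, \ref{step}, and \ref{finish} treat $1<p,q<\infty$ with
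$q\neq2$, and transposition treats $q=2$ with $p\neq2$. Lemma \ref{infinity}
and transposition treat the remaining pairs with $p=\infty$ or $q=1$. We have
proved our main result.

\begin{thm}
If $1<p\leqslant\infty$, $1\leqslant q<\infty$, and $(p,q)$ is neither $(2,2)$
nor $(\infty,1)$, then $V_n(p,q)\geqslant\lfloor n/5\rfloor^3$.
\end{thm}

\section{Establishing the lower bounds for tensors and quotients}
We now construct readers in two other settings.

\begin{thm}
For $k\geqslant3$, the spectral norm on $(\R^n)^{\otimes k}$ has VC dimension at
least $\lfloor n/3\rfloor^{k+1}$.
\end{thm}

\begin{proof}
Regard a tensor $A$ as a $k$-linear form in vectors
$v^1,\dotsc,v^k\in\R^{3m}$, where $v^i$ has coordinates $x^i_c,y^i_c,s^i_c$ for
$1\leqslant c\leqslant m$. An address is now $a\in\{1,\dotsc,m\}^k$. Put
$B=\prod_ix^i_{a_i}$ and $s^i_0=y^i_{a_i}$. For $A$ near $B$, scale the
maximizers of $|A(v)|/\prod_i|v^i|$ so that every $x^i_{a_i}$ is $1$, and call
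them optimal. Their other coordinates tend to zero as $A\to B$. Differentiation
shows that each coordinate $\xi$ of $v^i$ satisfies
\[
\xi=\gamma_i\,\partial A/\partial\xi,\qquad\gamma_i=|v^i|^2/A(v)\to1 .
\]
Let
\[
M(u,t)=\sum_{a'}\Bigl(u_{a'}\prod_ix^i_{a'_i}
+t_{a'}\sum_{i=1}^3y^i_{a'_i}\prod_{l\neq i}x^l_{a'_l}\Bigr).
\]
We seek conditions (i)--(iii) of Definition \ref{reader} with $\rho=1$, where
(iii) is required of all three of $s^1_j,s^2_j,s^3_j$ at each stage $j$. For
$A=B+\varepsilon M(u,t)$ we have $\|A\|=1+\varepsilon u_a+o(\varepsilon)$ and
$s^i_0=\varepsilon(t_a+o(1))$ for $i\leqslant3$, as in Lemma \ref{base}.

To pass from $j-1$ to $j$, add
\[
w\sum s^i_j\bigl(2s^{i'}_{j-1}s^{i''}_{j-1}-\alpha_{j-1}^2\bigr),
\]
summed over the cyclic permutations $(i,i',i'')$ of $(1,2,3)$. Each monomial is
made $k$-linear by inserting the factor $x^l_{a_l}$ for every missing vector
$v^l$. The earlier conditions persist for small $w$, as in Lemma \ref{step}. No
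other term involves $s^i_j$, so with $\alpha_j=w\alpha_{j-1}^2$ we get
\[
s^i_j/\alpha_j=\gamma_i\bigl(2s^{i'}_{j-1}s^{i''}_{j-1}/\alpha_{j-1}^2-1\bigr).
\]
This is as close to $T^j(t_a)$ as we wish if the earlier error is small. The
proof of Lemma \ref{finish}, with $m^k$ addresses and the directions
$\alpha_j^{-1}s^1_j\prod_{l>1}x^l_{a_l}$, now gives $m^{k+1}$ shattered points.
\end{proof}

For $p=1,\infty$ the next theorem is closely related to the polytopes of
\cite{kk}, which are projections of simplices. We give a direct proof of those
cases too.

\begin{thm}
For $1\leqslant p\leqslant\infty$ with $p\neq2$, there is a quotient of
$(\R^d,\|\cdot\|_p)$ in which balls of one radius shatter
$\lfloor d/9\rfloor^2$ points.
\end{thm}

\begin{proof}
First let $1<p<\infty$, and define $\varphi$ using $q=p$. Consider matrices $A$
with $9m$ rows acting on $x=(\mu,s_0,\dotsc,s_m)$, and let $h_j$ be the unit
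vector of the coordinate $s_j$. In place of $\|A\|$ use
$\nu(A)=\min\{\|Ax\|_p:\mu=1\}$. This is the quotient norm of the first column
modulo the span of the others. Call the minimizer optimal.

For an address $1\leqslant a\leqslant m$, let $B$ have $3m$ work rows $\mu$, the
$2m$ rows $\mu\pm s_j$ with $j\geqslant1$, and for each $1\leqslant a'\leqslant
m$ the four memory rows
\[
(1+[a'=a])\mu\pm s_0,\qquad\mu\pm s_0 .
\]
Let $M(u,t)$ equal $(u_{a'}\pm t_{a'})\mu$ and $-(u_{a'}\pm t_{a'})\mu$ in these
memory rows, respectively, and zero elsewhere. By strict convexity the optimal
vector is unique and continuous near $B$, and at $B$ it is $(1,0,\dotsc,0)$.

For $A=B+\varepsilon M(u,t)$, linearizing the condition that the derivative in
$s_0$ vanishes gives
\[
s_0=-\frac{\varphi'(2)-\varphi'(1)}{\varphi'(2)+(2m-1)\varphi'(1)}\,
\varepsilon t_a+O(\varepsilon^2).
\]
The coefficient is nonzero because $p\neq2$. Also
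$\nu(A)^p=\nu(B)^p+2p(\varphi(2)-\varphi(1))\varepsilon u_a+O(\varepsilon^2)$.
Thus $B$ is a $0$-reader with arbitrarily small error, with $\rho=\nu(B)$.

After the work rows are modified, the vanishing of the derivative in $s_j$, for
$j\geqslant1$, reads
\[
\varphi(1+s_j)-\varphi(1-s_j)+\langle\varphi(Ax),Ah_j\rangle_{\mathrm{work}}=0,
\]
where the inner product is taken over the work rows. This is
\eqref{stationary} on those rows, with $\gamma=-1/(2(p-1))$, so the proof of
Lemma \ref{step} applies unchanged. Permuting the memory rows gives $m$-readers
for all addresses. They differ only in their first columns, and $M(u,t)$ is
supported on its first column, so a single quotient serves for all of them. The
only supporting functional at the first column of $A$ is a positive multiple of
$\varphi(Ax)$. Its value on the vector with entries $\pm1/\alpha_j$ in the rows
$\mu\pm s_j$ has the sign of $s_j/\alpha_j$. With these directions, the proof of
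Lemma \ref{finish} gives $m^2$ shattered points.

Now let $p=1$ or $\infty$. For $u,t\in[0,1]^m$ and $1\leqslant a,j\leqslant m$,
consider the inequalities
\begin{gather*}
|s_0-t_{a'}|\leqslant[a'\neq a],\qquad
\sum_{i=1}^m4^{-i}s_i\leqslant u_{a'}+[a'\neq a]
\qquad(1\leqslant a'\leqslant m),\\
s_i\geqslant\bigl|2s_{i-1}-1+\eta[i=j]\bigr|\qquad(1\leqslant i\leqslant m).
\end{gather*}
They form a system $Ws\leqslant z_{aj}-c(u,t)$ of $5m$ linear inequalities with
$W$ fixed, and they force $s_0=t_a$. Since
$4^{-i}>\sum_{l=i+1}^m4^{-l}2^{l-i}$, the sum $\sum_i4^{-i}s_i$ is least when
equality holds throughout the second line. Let $u_a\leqslant1/3$ be this least
value when $\eta=0$. The map $s\mapsto|2s-1|$ takes each half of $(0,1)$ onto
$(0,1)$, so we may choose $t_a$ to give the numbers $2s_{j-1}-1$ any prescribed
nonzero signs. By the same estimate, a small $\eta>0$ moves the least value in
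the direction of the sign of $2s_{j-1}-1$. The system is then solvable exactly
when that sign is negative.

Thus translates of the orthant $\R_+^{5m}$ shatter $m^2$ points modulo the range
of $W$. Only finitely many solutions are needed, so the orthant can be replaced
by a large cube $[0,R]^{5m}$, which settles $p=\infty$. It can also be replaced
by the simplex $\{y\geqslant0:\sum_iy_i\leqslant R\}$. The map
$y\mapsto(y,R-\sum_iy_i)$ identifies $\R^{5m}$ with a hyperplane that meets the
$\ell^1$ ball of radius $R$ in exactly this simplex, which settles $p=1$. In all
cases any unused coordinates of $\R^d$ are factored out.
\end{proof}

\section{Establishing the lower bound in the exceptional cases}
To complete the classification we show that the logarithm in the exceptional
cases is needed. By Sauer's lemma \cite{sauer}, a family of VC dimension
$V\leqslant N$ carves out at most $(eN/V)^V$ subsets from $N$ points. So if it
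carves out $e^{\Omega(N)}$ subsets from at most $N$ points, then $V=\Omega(N)$.

\begin{lem}
\label{permutations}
We have $V_n(\infty,1)=\Omega(n^2\log n)$, and $V_n(1,r)=\Omega(n^2\log n)$ for
$1\leqslant r<\infty$.
\end{lem}

\begin{proof}
Let $1<r<\infty$. At a matrix whose columns are $\ell^r$ unit vectors, the
derivative of the $1\to r$ norm in the direction $(x,\dotsc,x)$ is
$\max_b\langle g_b,x\rangle$, where the normals $g_b$ can have arbitrary
directions. Restricting $x$ to an affine hyperplane, we can therefore shatter as
many points as intersections of $n$ half-spaces in $\R^{n-1}$. Csik\'os,
Mustafa, and Kupavskii \cite{cmk} proved that intersections of $k$ half-spaces
in $\R^d$ have VC dimension at least an absolute constant times $dk\log k$ for
$d\geqslant4$, which gives the claim.

For the other two cases we store information in permutations, an idea also found
in \cite{glm,kk}. For a permutation $\pi$ of $\{1,\dotsc,m\}$, let
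$c_\pi\in\R^{2m+1}$ consist of the $m$ pairs $(\pi(i)-\frac12,\pi(i)+\frac12)$
followed by $0$. The $\ell^1$ distance from $y_a=(a,\dotsc,a,\lambda_a)$ to
$c_\pi$ does not depend on $\pi$. Choose $\lambda_1,\dotsc,\lambda_m$ so that
these distances all equal some $\rho\geqslant\|c_\pi\|_1$. Give the indices $i$
distinct labels $\beta(i)\in\{\pm1\}^{\lceil\log_2m\rceil}$, and let $e_j$
consist of the pairs $(\beta_j(i),-\beta_j(i))$ followed by $0$. The derivative
of the $\ell^1$ norm at $y_a-c_\pi$ in the direction $e_j$ is
$2\beta_j(\pi^{-1}(a))$. So the $m!$ balls of radius $\rho$ about the $c_\pi$
carve out distinct subsets from $Y=\{y_a+\eta e_j\}$.

Take permutations $\pi_1,\dotsc,\pi_m$, a point $y\in Y$, and an index $b$. In
the $1\to1$ norm, the matrix with $y$ in column $b$ and zeros elsewhere is
within $\rho$ of $(c_{\pi_1},\dotsc,c_{\pi_m})$ exactly when
$\|y-c_{\pi_b}\|_1\leqslant\rho$. In the $\infty\to1$ norm, with $\mu_b$ as in
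Lemma \ref{infinity} and $\Lambda$ large, the maps
\[
z\mapsto(\Lambda\mu_b(z),\,z_0y),\qquad
z\mapsto\Bigl(0,\ \sum_{b'}\tfrac12(z_0+z_{b'})c_{\pi_{b'}}\Bigr)
\]
are at distance $\Lambda+\|y-c_{\pi_b}\|_1$. In both cases we carve out $(m!)^m$
subsets from at most $m^2\lceil\log_2m\rceil$ points, with $n\leqslant2m+2$.
\end{proof}

For the spectral norm we use random points. Write $P_E$ for the orthogonal
projection onto $E$, and $\|\cdot\|_F$ for the Frobenius norm.

\begin{lem}
\label{angle}
Let $E,E'$ be $m$-dimensional subspaces of $\R^{2m}$ with
$s=\|P_{E'^\perp}P_E\|_F\geqslant3$, and let $W$ be a standard Gaussian
$2m\times(m+1)$ matrix. With probability at least $1/24$, the lines $W^{-1}(E)$
and $W^{-1}(E')$ meet at an angle of at least $\pi/4$.
\end{lem}

\begin{proof}
Choose an $m\times2m$ matrix $R$ with orthonormal rows and kernel $E'$ such that
the rows of $S=RP_E$ are orthogonal. Their lengths $s_i$ satisfy
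$\sum_is_i^2=s^2$. Let $v$ be a unit vector spanning $W^{-1}(E)$, chosen as a
function of $P_{E^\perp}W$, and let $H$ be the restriction of $RW$ to $v^\perp$.
Conditionally on $P_{E^\perp}W$ and $W|_{v^\perp}$, which determine $H$, the
vector $g=Wv$ is standard Gaussian in $E$. If $H$ is singular the two lines are
almost surely orthogonal. Otherwise the second line is spanned by $v-H^{-1}Sg$,
and the tangent of the angle is $|H^{-1}Sg|$.

Let $\delta_i$ be the distance from the $i$th row of $RW$ to the span of the
others. Then $\mathbb E\delta_i^2=2$, so $\sum_is_i^2\delta_i^2\leqslant4s^2$
with probability at least $1/2$. A vector that $RW$ maps to the $i$th basis
vector has length at least $1/\delta_i$. By the Cauchy-Schwarz inequality, with
probability at least $1/2$ either $H$ is singular or
\[
\|H^{-1}S\|_F^2\geqslant\sum_is_i^2/\delta_i^2\geqslant s^2/4>2 .
\]
A centred Gaussian vector $Z$ satisfies $|Z|^2\geqslant\frac12\mathbb E|Z|^2$
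with probability at least $1/12$, by the Paley-Zygmund inequality. Apply this
conditionally to $Z=H^{-1}Sg$ whenever $\|H^{-1}S\|_F^2>2$.
\end{proof}

\begin{lem}
\label{spectral}
We have $V_n(2,2)=\Omega(n^2\log n)$.
\end{lem}

\begin{proof}
Let $m=\lfloor n/2\rfloor$ be large. A standard Gaussian $m\times m$ matrix has
expected spectral norm at most $2\sqrt m$. After division by $4\sqrt m$ it has
norm at most $1$ with probability at least $1/2$. Bounding its density, we see
that it lies in any given Frobenius ball of radius $6$ with probability at most
$(576e/m)^{m^2/2}$. Hence there are $L\geqslant\frac12(m/576e)^{m^2/2}$ matrices
$\Gamma$ of norm at most $1$ with pairwise Frobenius distances at least $6$. If
$E,E'$ are the graphs of $\Gamma,\Gamma'$, then
\[
\Gamma-\Gamma'=\begin{pmatrix}-\Gamma'&I\end{pmatrix}P_{E'^\perp}P_E
\begin{pmatrix}I\\ \Gamma\end{pmatrix}.
\]
The outer factors have norm at most $\sqrt2$, so Lemma \ref{angle} applies to
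every pair of these graphs.

Choose $W$ as in that lemma, and independent standard Gaussian linear forms
$f_1,f_2$ on $\R^{m+1}$. On two lines at an angle $\vartheta\in[\pi/4,\pi/2]$,
the product $f_1f_2$ has different signs with probability
$2(\vartheta/\pi)(1-\vartheta/\pi)\geqslant3/8$. Define a quadratic form on
$\R^{2m}$ by $Q(Wv+z)=f_1(v)f_2(v)-\Lambda|z|^2$, for $z$ orthogonal to the
range of $W$. For large $\Lambda$ and each of our graphs $E$, the maximum of $Q$
on the unit sphere of $E$ has the sign of $f_1f_2$ on $W^{-1}(E)$. This maximum
is the derivative of the spectral norm at $P_E$ in the direction of the
symmetric matrix $Q$. So, with $\eta$ small in terms of $Q$, the point $\eta Q$
distinguishes the unit balls about $-P_E$ and $-P_{E'}$ with probability at
least $1/64$.

By the usual union bound, some $\lceil128\ln L\rceil$ such points distinguish
all $L$ balls. Sauer's lemma gives VC dimension
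$\Omega(\ln L)=\Omega(m^2\log m)$.
\end{proof}

Lemmas \ref{permutations} and \ref{spectral}, together with transposition and
the upper bounds, give our last theorem.

\begin{thm}
If $(p,q)$ is $(2,2)$, $(\infty,1)$, $(1,r)$, or $(r',\infty)$, where $r$ is a
positive integer, then $V_n(p,q)=\Theta(n^2\log n)$.
\end{thm}

\end{document}
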